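\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[amsmath,thmmarks]{ntheorem}
\usepackage{cite}

\theoremstyle{plain}
\theoremseparator{:}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{nonumberplain}
\newtheorem{condA}{Condition~A}
\newtheorem{condB}{Condition~B}
\theoremheaderfont{\itshape}
\theorembodyfont{\normalfont}
\theoremsymbol{\rule{1ex}{1ex}}
\newtheorem{proof}{Proof}

\def\d{\mathrm{d}}
\def\I{\mathrm{i}}
\def\E{\mathrm{e}}
\def\NN{\mathbb{N}}
\def\ZN{\mathbb{Z}}
\def\RN{\mathbb{R}}
\def\CN{\mathbb{C}}
\def\TT{\mathbb{T}}
\def\EE{\mathbb{E}}
\def\L{\mathcal{L}}
\def\LT{\mathcal{L}^{2}(\mathbb{T})}
\def\RNy{R_{\mathrm{Ny}}}
\def\bx{\mathbf{x}}
\def\bv{\mathbf{v}}
\def\bz{\mathbf{z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

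\begin{document}

\title{Phase Retrieval of All Time-Limited Signals\\ at the Nyquist Rate with a Test Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines critical sampling rates for recovering every complex time-limited signal of finite energy from Fourier intensities, using masks and a known additive test signal. With one mask and an arbitrarily small integrable test signal, the Nyquist rate is sufficient, and no system works at a lower rate. If the test signal has finite energy, twice the Nyquist rate is necessary for every choice of masks, and this bound is sharp. For the test signals $t^{-\alpha}$ the critical rate thus drops by a factor of two exactly at $\alpha=1/2$. Without a test signal, twice the Nyquist rate is critical for recovering the modulus of every signal.
\end{abstract}

% ======================================================================
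\section{Introduction}
\label{sec:Intro}

Optical detectors record the intensity of a wave and lose its phase. Two standard remedies are to modulate the unknown signal with known masks and, as in holography, to add a known test signal. In both cases one wants to know how many intensity samples are needed.

In $\CN^{N}$ the answer is well understood. All vectors are determined up to a constant phase by $4N-2$ generic magnitudes \cite{Balan}, and $4N-O(\log N)$ are necessary \cite{HMW}. With a known additive term the minimal number is exactly $3N$ \cite{Gao}.

In Paley-Wiener spaces, the number of measurements becomes a multiple of the Nyquist rate $\RNy$. Real functions are determined up to sign at the rate $2\RNy$ \cite{Thakur}. For complex signals, Yang, Pohl and Boche \cite{YPB,PYB} used structured modulations to recover generic signals at the rate $4\RNy$. By adding a test signal they reached all signals of a prescribed amplitude at any larger rate. The rate $4\RNy$ also results from sampling on two parallel lines, cf.~\cite{MW,Wellershoff,Liu}, and generic signals can be recovered up to conjugation at the rate $3\RNy$ \cite{LLW}. Classical phase shifting with three exposures uses $3\RNy$. An impulse which dominates the signal enforces minimum phase and allows $2\RNy$ \cite{HES,KK}. This last rate looks like an absolute limit, since a sample is one real number and a degree of freedom consists of two.

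We show that it is not a limit, even if every signal has to be recovered exactly. We work in the architecture of \cite{YPB,PYB}, admit arbitrary bounded masks, and impose no bound on the amplitude or smoothness of the signal. The critical rate then depends on the test signal as follows.
\begin{center}
\begin{tabular}{lcl}
\hline
test signal & critical rate & \\
\hline
$t^{-\alpha}$, $\ 1/2\leq\alpha<1$ & $\RNy$ & Thm.~\ref{thm:Nyquist}\\
finite energy, $\neq0$ on an interval & $2\RNy$ & Thm.~\ref{thm:Finite}\\
impulses, as in \cite{YPB} & $2\RNy$ & Thm.~\ref{thm:Impulse}\\
\hline
\end{tabular}
\end{center}
The first two lines are the main results. In the first, the signal is obtained from the intensities by linear operations. In the second, the test signal need not dominate the signal at any frequency, and the rate is still below the finite dimensional factor three.

Sec.~\ref{sec:Sampling} fixes the model, and Sec.~\ref{sec:Masks} constructs the masks. The recovery theorems and the matching lower bounds are proved in Sec.~\ref{sec:Main}. Sec.~\ref{sec:Discussion} describes their limitations and one question that remains open.

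% ======================================================================
\section{Uniform Sampling in Paley-Wiener Spaces}
\label{sec:Sampling}

Let $\TT$ be a closed interval of length $T$. The signal space is $\LT$, so that the transforms $\widehat{x}(z)=\int x(t)\,\E^{\I tz}\,\d t$ form a Paley-Wiener space with Nyquist rate $\RNy=T/(2\pi)$. A \emph{test signal} $u$ is an integrable function or a finite sum of impulses, with compact support disjoint from $\TT$.

A \emph{sampling system} consists of a spacing $\beta>0$ and $M$ bounded Borel functions $p^{(1)},\dots,p^{(M)}$ on $\RN$, called masks. It has the rate $R=M/\beta$ and produces the samples
\begin{equation}
\label{equ:Samples}
c^{(m)}_{n}=\big|\widehat{y}^{(m)}(n\beta)\big|^{2},\qquad y^{(m)}=p^{(m)}(x+u),
\end{equation}
for $n\in\ZN$ and $m=1,\dots,M$. The system is \emph{injective} if different $x\in\LT$ give different samples. The \emph{critical rate} $R^{*}(u)$ is the infimum of the rates of all injective systems.

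A common translation of $x$, $u$ and the masks leaves \eqref{equ:Samples} unchanged, and a dilation of time leaves $R/\RNy$ unchanged. In all constructions and proofs we therefore assume
\begin{equation*}
\beta=2\pi,\qquad\text{so that}\qquad R/\RNy=M/T .
\end{equation*}

For a $1$-periodic function $f$ we write $f[n]=\int_{0}^{1}f(\theta)\,\E^{2\pi\I n\theta}\,\d\theta$. Let $d(\theta)$ be the number of points in $\TT\cap(\theta+\ZN)$. Let $\bx(\theta)\in\CN^{d(\theta)}$ list the values of $x$ at these points, and let the $m$th row of the $M\times d(\theta)$ matrix $A(\theta)$ list the values of $p^{(m)}$ there. Then $\int_{0}^{1}d(\theta)\,\d\theta=T$ and
\begin{equation}
\label{equ:Folded}
c^{(m)}_{n}=\big|(A\bx)_{m}[n]+b^{(m)}_{n}\big|^{2},
\end{equation}
where $b^{(m)}_{n}$ is the known value of the transform of $p^{(m)}u$ at $2\pi n$.

We shall use the following remark several times. Suppose a measurable family of homogeneous linear systems has nontrivial solutions on a parameter set of positive measure. Then it has a bounded measurable solution which is not almost everywhere (a.e.) zero, namely a suitable column of the orthogonal projection onto the kernel.

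\begin{lemma}
\label{lem:Linear}
In an injective system $A(\theta)$ has trivial kernel for a.e.\ $\theta$. In particular $R^{*}(u)\geq\RNy$ for every $u$.
\end{lemma}

\begin{proof}
Otherwise there is an $x\neq0$ with $A\bx=0$, and it has the same samples as the zero signal. Hence $d(\theta)\leq M$ a.e., and integration gives $T\leq M$.
\end{proof}

% ======================================================================
\section{Measurement Setup}
\label{sec:Masks}

We use two kinds of systems. The first is a single mask which attenuates the signal on a small set. The second is a lossless bank of continuous masks.

\subsection{Choice of the single mask}

The mask is designed so that each Fourier coefficient of $px$ can be computed from arbitrarily remote coefficients, on either side, with small real weights. These weights are the coefficients of trigonometric polynomials
\begin{equation}
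\label{equ:Poly}
P_{j}(t)=\sum_{n\geq j}a_{j,n}\,\E^{2\pi\I nt},\quad a_{j,n}\in\RN,\quad |a_{j,n}|\leq n^{-1/2}.
\end{equation}

\begin{condA}
Let $M=T=1$. A mask $p$ satisfies Condition~A if $0<p\leq1$, if $p=1$ outside $\TT$, and if there are polynomials \eqref{equ:Poly}, $j\in\NN$, such that $P_{j}\to1$ and $p\,|P_{j}|\leq2$ a.e.\ on $\TT$.
\end{condA}

Approximation in measure by polynomials with positive spectrum is familiar from Menshov-type theorems \cite{KO}. The use of chirps to obtain coefficients of size about $n^{-1/2}$ goes back to \cite{IM}. We need both features, with real coefficients and the exact exponent $1/2$, and so we give a full proof.

\begin{lemma}
\label{lem:Mask}
For every $\varepsilon>0$ there is a mask which satisfies Condition~A and equals $1$ outside a set of measure at most $\varepsilon$.
\end{lemma}

\begin{proof}
Put $\Psi(z)=\min\{1,|z|\}$ and $S=[-1/2,1/2]$. It suffices to find, for each $j$, a polynomial \eqref{equ:Poly} with
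\begin{equation}
\label{equ:InMeasure}
\textstyle\int_{S}\Psi(1-P_{j})\,\d t\leq\varepsilon\,2^{-j}.
\end{equation}
Indeed, summing over $j$ shows that $P_{j}\to1$ a.e. Hence $P^{*}=\sup_{j}|P_{j}|$ is finite a.e., and it exceeds $2$ on a subset of $\TT$ of measure at most $\varepsilon$. We take $p=2/P^{*}$ at the points of $\TT$ where $2<P^{*}<\infty$, and $p=1$ elsewhere. It remains to prove \eqref{equ:InMeasure}.

\emph{1) Chirps.} Let $\varphi(t)=t+t|t|$, and let $h$ be real, even and Lipschitz on $S$. Since $\varphi$ is odd, the coefficient of $\E^{2\pi\I nt}$ in $h\,\E^{2\pi\I\lambda\varphi}$ is the real number
\begin{equation*}
a_{n}=2\re\int_{0}^{1/2}h(t)\,\E^{2\pi\I(\lambda t^{2}+\lambda t-nt)}\,\d t .
\end{equation*}
Up to a constant, the phase is $2\pi\lambda(t-s)^{2}$ with $s=(n-\lambda)/(2\lambda)$. For every interval $K$, the Fresnel integral $\int_{K}\E^{2\pi\I\lambda(t-s)^{2}}\d t$ is bounded by $C_{0}\lambda^{-1/2}$ with an absolute constant $C_0$, and also by $1/(\lambda\dist(s,K))$. By partial integration, inserting $h$ multiplies these bounds by at most $\|h\|_{\infty}+|K|\,\|h'\|_{\infty}$. Splitting the integral at $|t-s|=\lambda^{-1/4}$ gives, as $\lambda\to\infty$,
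\begin{equation*}
\sup\nolimits_{n}|a_{n}|\leq\big(2C_{0}\|h\|_{\infty}+o(1)\big)\,\lambda^{-1/2}.
\end{equation*}
The second bound also gives $|a_{n}|=O(1/\dist(n,[\lambda,2\lambda]))$. So the coefficients with $n\notin[\lambda/2,3\lambda]$ have total energy $O(1/\lambda)$.

Let $Q$ be the part of the Fourier series with $n\in[\lambda/2,3\lambda]$. We conclude that $\|h\,\E^{2\pi\I\lambda\varphi}-Q\|_{2}\to0$. Moreover, if $\|h\|_{\infty}\leq1/(4C_{0})$ and $\lambda$ is large, the coefficients of $Q$ satisfy $|a_{n}|\leq n^{-1/2}$.

\emph{2) A random walk.} Fix $0<\delta<\min\{1,1/(4C_{0})\}$ and put $\gamma(z)=\min\{\delta,\max\{|z|-\delta,0\}\}$. With independent $\zeta_{l}$, uniform on the unit circle, define
\begin{equation*}
Z_{0}=1,\qquad Z_{l}=Z_{l-1}+\gamma(Z_{l-1})\,\zeta_{l}.
\end{equation*}
Then $|Z_{l}|\geq\delta$, and $\log|Z_{l}|$ is a martingale by the mean value property. It is bounded below, so $|Z_{l}|$ converges almost surely to a finite limit $\varrho\geq\delta$.

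The events that $\zeta_{l}$ makes an angle of at most $\pi/3$ with $Z_{l-1}$ are independent and have probability $1/3$. Almost surely infinitely many occur, and each gives $|Z_{l}|\geq|Z_{l-1}|+\gamma(Z_{l-1})/2$. Hence $\gamma(\varrho)=0$, that is, $\varrho=\delta$. We may thus fix $L$ with $\EE\,\Psi(Z_{L})\leq2\delta$. Define bounded continuous functions by $\Psi_{L}=\Psi$ and
\begin{equation*}
\textstyle\Psi_{l-1}(z)=\int_{0}^{1}\Psi_{l}\big(z+\gamma(z)\,\E^{2\pi\I\sigma}\big)\,\d\sigma .
\end{equation*}
Then $\Psi_{0}(1)=\EE\,\Psi(Z_{L})\leq2\delta$.

\emph{3) Replacing the steps by chirps.} On $S$ put $F_{0}=1$ and
\begin{equation*}
F_{l}=F_{l-1}+h_{l}\,\E^{2\pi\I\lambda_{l}\varphi},\qquad h_{l}=\gamma(F_{l-1}).
\end{equation*}
By induction, $F_{l}$ is Lipschitz and $F_{l}(-t)=\overline{F_{l}(t)}$. So $h_{l}$ is real, even, Lipschitz and at most $\delta$, and step 1 applies to it.

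If $H(t,\sigma)$ is continuous and $1$-periodic in $\sigma$, then $\int_{S}H(t,\lambda\varphi(t))\,\d t\to\int_{S}\int_{0}^{1}H\,\d\sigma\,\d t$. To see this, approximate $H$ uniformly by trigonometric polynomials in $\sigma$ and use the Riemann-Lebesgue lemma, noting that $\varphi'\geq1$. We can therefore choose $\lambda_{1}\geq2j$ and $\lambda_{l}>6\lambda_{l-1}$ successively so large that
\begin{equation*}
\textstyle\int_{S}\Psi_{l}(F_{l})\,\d t\leq\int_{S}\Psi_{l-1}(F_{l-1})\,\d t+\delta/L ,
\end{equation*}
and that the polynomial $Q_{l}$ from step 1 obeys the coefficient bound and $\|F_{l}-F_{l-1}-Q_{l}\|_{2}\leq\delta/L$.

The $Q_{l}$ have disjoint spectra, so $P_{j}=-\sum_{l}Q_{l}$ has the form \eqref{equ:Poly}. Since $\int_{S}\Psi(F_{L})\,\d t\leq3\delta$ and $\|1-P_{j}-F_{L}\|_{2}\leq\delta$, the integral in \eqref{equ:InMeasure} is at most $4\delta$. Taking $\delta$ small completes the proof.
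\end{proof}

\subsection{Choice of the lossless bank}

The second system measures the $d$ components of a periodic vector signal $\bz$ and the $d+1$ components of $W\bz$, where $W(\theta)$ is an isometry. The two groups carry the same energy. Their autocorrelations therefore cancel at lag zero, and a very small oscillation of $W$ becomes visible at nearby lags.

Let $\mathcal{G}$ be the set of real $1$-periodic trigonometric polynomials $g$ with rational coefficients and $|g|\leq1$. Let $\mathcal{X}$ be a countable dense subset of the unit sphere of $\CN^{d}$.

\begin{condB}
A continuous $1$-periodic function $W$ with values in $\CN^{(d+1)\times d}$ satisfies Condition~B if $W^{*}W=I$ and the following holds. For all $g\in\mathcal{G}$ and $\xi\in\mathcal{X}$ there are positive numbers $\delta_{j}$ and $\eta_{j}\to0$ such that, uniformly in $\theta$,
\begin{multline}
\label{equ:CondB}
\delta_{j}^{-2}\big(I-W(\theta+\eta_{j})^{*}W(\theta)\big)\\
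=g(\theta)^{2}\big(1+\cos(2\pi\theta/\eta_{j})\big)\,\xi\xi^{*}+o(1).
\end{multline}
\end{condB}

\begin{lemma}
\label{lem:Bank}
For every $d\in\NN$ there is a $W$ which satisfies Condition~B.
\end{lemma}

\begin{proof}
Let $(g_{j},\xi_{j})_{j\in\NN}$ run through each pair in $\mathcal{G}\times\mathcal{X}$ infinitely often. Put $\delta_{j}=2^{-3^{j}}$ and
\begin{equation*}
J_{j}=\begin{pmatrix}0&-\xi_{j}\\ \xi_{j}^{*}&0\end{pmatrix},\qquad
s_{j}(\theta)=\delta_{j}\,g_{j}(\theta)\cos(2\pi N_{j}\theta).
\end{equation*}
For real $s$ the matrix $\E^{sJ_{j}}$ is unitary, and its upper left $d\times d$ block is $I-(1-\cos s)\,\xi_{j}\xi_{j}^{*}$.

Define $U_{0}=I$ and $U_{j}=U_{j-1}\,\E^{s_{j}J_{j}}$. Here the integer $N_{j}\geq j$ is chosen so large that a shift by $\eta_{j}=1/(2N_{j})$ changes $U_{j-1}$ and $g_{j}$ by at most $\delta_{j}^{3}$, uniformly in $\theta$. Since $\|U_{j}-U_{j-1}\|\leq\delta_{j}$ and $\delta_{j+1}=\delta_j^3$, the $U_{j}$ converge uniformly to a continuous unitary $U$ with $\|U-U_{j}\|\leq2\delta_{j}^{3}$. Moreover $s_{j}(\theta+\eta_{j})=-s_{j}(\theta)+O(\delta_{j}^{3})$, and therefore
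\begin{equation*}
U(\theta+\eta_{j})^{*}\,U(\theta)=\E^{2s_{j}(\theta)J_{j}}+O(\delta_{j}^{3}).
\end{equation*}
Let $W$ consist of the first $d$ columns of $U$. The upper left block of the last identity gives
\begin{equation*}
I-W(\theta+\eta_{j})^{*}W(\theta)=2s_{j}(\theta)^{2}\,\xi_{j}\xi_{j}^{*}+O(\delta_{j}^{3}).
\end{equation*}
Along the indices with $(g_{j},\xi_{j})=(g,\xi)$ this is \eqref{equ:CondB}.
\end{proof}

% ======================================================================
\section{Signal Recovery -- Main Results}
\label{sec:Main}

We begin with the test signals
\begin{equation*}
u_{\alpha}(t)=D\,(t-t_{0})^{-\alpha}\quad\text{for}\ t_{0}<t<t_{0}+\tau,
\end{equation*}
extended by zero, where $\alpha<1$ and $[t_{0},t_{0}+\tau]$ is disjoint from $\TT$. The amplitude $D>0$ and the duration $\tau>0$ may be arbitrarily small.

\begin{theorem}
\label{thm:Nyquist}
Let $1/2\leq\alpha<1$ and $\varepsilon>0$. There is a mask $0<p\leq1$, equal to $1$ outside a subset of $\TT$ of measure at most $\varepsilon$, such that every $x\in\LT$ is determined by the samples
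\begin{equation*}
c_{n}=|\widehat{y}(2\pi n/T)|^{2},\quad n\in\ZN,\qquad y=p\,(x+u_{\alpha}).
\end{equation*}
Thus $R^{*}(u_{\alpha})=\RNy$, and the infimum is attained.
\end{theorem}

\begin{proof}
We may assume $T=1$ and $t_{0}=0$. Let $p$ be the mask of Lemma~\ref{lem:Mask}. Put $f_{n}=\int_{\TT}p\,x\,\E^{2\pi\I nt}\,\d t$ and $b_{n}=\widehat{u}_{\alpha}(2\pi n)$. Then $(f_{n})\in\ell^{2}$ and $c_{n}=|f_{n}+b_{n}|^{2}$.

Let $\omega=\E^{\I\pi(1-\alpha)/2}$. For $\nu>0$ one has $\int_{0}^{\infty}t^{-\alpha}\E^{\pm\I\nu t}\,\d t=\Gamma(1-\alpha)\,\nu^{\alpha-1}\omega^{\pm1}$, and the part of the integral beyond $\tau$ is $O(1/\nu)$. With $\kappa=D\,\Gamma(1-\alpha)(2\pi)^{\alpha-1}$ we get
\begin{equation*}
b_{n}=\kappa\,|n|^{\alpha-1}\omega^{\pm1}+O(1/|n|)\qquad\text{for}\ \pm n>0 .
\end{equation*}
Both $|f_{n}|^{2}$ and $|f_{n}|/|n|$ are summable. Hence
\begin{equation*}
c_{n}-|b_{n}|^{2}=2\kappa\big(|n|^{\alpha-1}\re(\omega^{\mp1}f_{n})+e_{n}\big),\qquad\pm n>0,
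\end{equation*}
with $(e_{n})\in\ell^{1}$. Since $\alpha\geq1/2$, the known numbers $r_{n}=|n|^{1-\alpha}(c_{n}-|b_{n}|^{2})/(2\kappa)$ satisfy
\begin{equation}
\label{equ:Linearized}
|r_{n}-\re(\omega^{\mp1}f_{n})|\leq|n|^{1/2}\,|e_{n}|,\qquad\pm n>0.
\end{equation}

Fix $k\in\ZN$. By Condition~A and dominated convergence,
\begin{equation*}
\sum_{n}a_{j,n}f_{k+n}=\int_{\TT}x\,p\,P_{j}\,\E^{2\pi\I kt}\,\d t\ \longrightarrow\ f_{k}
\end{equation*}
as $j\to\infty$. The $a_{j,n}$ are real, so the same argument with $\overline{P_{j}}$ gives $\sum_{n}a_{j,n}f_{k-n}\to f_{k}$. For $j>|k|$, the bound in \eqref{equ:Poly} yields
\begin{equation*}
\sum_{n}|a_{j,n}|\,|k\pm n|^{1/2}|e_{k\pm n}|\leq\sqrt{2}\sum_{n\geq j}|e_{k\pm n}|\ \longrightarrow\ 0 .
\end{equation*}
Together with \eqref{equ:Linearized}, this proves the reconstruction formula
\begin{equation}
\label{equ:Reconstruct}
\re(\omega^{\mp1}f_{k})=\lim_{j\to\infty}\sum_{n}a_{j,n}\,r_{k\pm n}
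\end{equation}
for every $k\in\ZN$ and for both signs. Since $0<\arg\omega\leq\pi/4$, the numbers $\omega$ and $\omega^{-1}$ are linearly independent over $\RN$. So \eqref{equ:Reconstruct} determines every $f_{k}$, hence $px$, and hence $x$ because $p>0$. Lemma~\ref{lem:Linear} gives the lower bound.
\end{proof}

The function $u_{\alpha}$ has infinite energy exactly when $\alpha\geq1/2$. We show next that this is essential, and we determine the critical rate on the other side of the threshold. The first of two lemmas is the reconstruction step.

\begin{lemma}
\label{lem:Correlation}
Let $W$ satisfy Condition~B, and let $\bz:\RN\to\CN^{d}$ be $1$-periodic and square integrable on $[0,1]$. Then the numbers $\|\bz[n]\|$ and $\|(W\bz)[n]\|$, $n\in\ZN$, determine the matrix $\bz(\theta)\bz(\theta)^{*}$ for a.e.\ $\theta$.
\end{lemma}

\begin{proof}
By Parseval's identity, the known function
\begin{equation*}
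\Delta(\eta)=\sum_{n\in\ZN}\big(\|\bz[n]\|^{2}-\|(W\bz)[n]\|^{2}\big)\,\E^{2\pi\I n\eta}
\end{equation*}
is equal to
\begin{equation*}
\int_{0}^{1}\bz(\theta+\eta)^{*}\big(I-W(\theta+\eta)^{*}W(\theta)\big)\,\bz(\theta)\,\d\theta .
\end{equation*}
Insert \eqref{equ:CondB}. Its right side is uniformly bounded, and $\bz(\cdot+\eta_{j})\to\bz$ in $\L^{2}$. The contribution of the cosine tends to zero by the Riemann-Lebesgue lemma. Hence
\begin{equation*}
\lim_{j\to\infty}\delta_{j}^{-2}\Delta(\eta_{j})=\int_{0}^{1}g(\theta)^{2}\,|\xi^{*}\bz(\theta)|^{2}\,\d\theta .
\end{equation*}
Since $g=(\frac{1+g}{2})^{2}-(\frac{1-g}{2})^{2}$, the squares of elements of $\mathcal{G}$ span all trigonometric polynomials. So $\xi^{*}\bz\bz^{*}\xi$ is known a.e.\ for all $\xi\in\mathcal{X}$, and this determines $\bz\bz^{*}$.
\end{proof}

The second lemma gives the lower bound. It is a version of the complement property argument \cite{Balan,Gao}. In infinite dimensions one must cancel a given sequence on one part of the samples with finite energy, while some nonzero signal vanishes on the other part. We choose the partition by volume sampling, cf.~\cite{DW}.

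\begin{lemma}
\label{lem:Split}
Let $V$ be a closed subspace of $\ell^{2}(\ZN\times\{1,\dots,M\})$ which is invariant under all shifts of the first index. Let $\Pi$ be the orthogonal projection onto $V$, and assume $\rho:=\sum_{m}\Pi_{(0,m),(0,m)}>M/2$. Then for every $b\in\ell^{2}$ there are $w,v\in V$ with $v\neq0$ and
\begin{equation*}
(b_{i}+w_{i})\,v_{i}=0\qquad\text{for all indices}\ i=(n,m).
\end{equation*}
\end{lemma}

\begin{proof}
Choose $\lambda>0$ so large that the number $\epsilon$ defined by $2\epsilon M=\rho+\frac{\lambda}{1+\lambda}\rho-M$ is positive. Let $G$ be the principal submatrix of $\Pi$ on $\Omega=\{1,\dots,N\}\times\{1,\dots,M\}$. Then $0\leq G\leq I$ and $\tr G=\rho N$. Writing $G_Z$ for the principal submatrix on $Z$, we have
\begin{equation}
\label{equ:Det}
\textstyle\det(I+\lambda G)=\sum_{Z\subset\Omega}\lambda^{|Z|}\det G_{Z}.
\end{equation}
Draw a random set $Z\subset\Omega$ with probability proportional to $\lambda^{|Z|}\det G_{Z}$. Differentiating \eqref{equ:Det} in $\lambda$ gives
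\begin{equation*}
\EE|Z|=\tr\big(\lambda G(I+\lambda G)^{-1}\big)\geq\tfrac{\lambda}{1+\lambda}\,\rho N .
\end{equation*}
For $a\in\CN^{\Omega}$, apply \eqref{equ:Det} to $G+aa^{*}$. On the right, drop the nonnegative terms for which $G_{Z}$ is singular. The identity $\det(B+aa^{*})=(1+a^{*}B^{-1}a)\det B$ then yields
\begin{equation}
\label{equ:Cost}
\EE\,a_{Z}^{*}G_{Z}^{-1}a_{Z}\leq\lambda\,a^{*}(I+\lambda G)^{-1}a\leq\lambda\|a\|^{2}.
\end{equation}

Let $\Pi^{Z}$ be the projection onto the elements of $V$ which vanish on $\Omega\setminus Z$. Then $\Pi-\Pi^{Z}$ is a projection of rank at most $MN-|Z|$, so that
\begin{equation*}
\textstyle\sum_{i\in\Omega}\EE\,\Pi^{Z}_{ii}\geq\rho N-MN+\EE|Z|\geq2\epsilon MN .
\end{equation*}
Each term is at most $1$. For large $N$ there is therefore an index $i_{0}=(n_{0},m_{0})$ with $\sqrt{N}<n_{0}<N-\sqrt{N}$ and $\EE\,\Pi^{Z}_{i_{0}i_{0}}\geq\epsilon$. In particular $\Pi^{Z}_{i_{0}i_{0}}\geq\epsilon/2$ with probability at least $\epsilon/2$.

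Put $a_{(n,m)}=b_{(n-n_{0},m)}$ on $\Omega$. By \eqref{equ:Cost} and Markov's inequality, some $Z$ with invertible $G_Z$ satisfies both
\begin{equation*}
\Pi^{Z}_{i_{0}i_{0}}\geq\epsilon/2\quad\text{and}\quad a_{Z}^{*}G_{Z}^{-1}a_{Z}\leq4\lambda\|b\|^{2}/\epsilon .
\end{equation*}
Let $v$ be column $i_{0}$ of $\Pi^{Z}$. Let $w=-\Pi(G_{Z}^{-1}a_{Z})$, where the vector in brackets is extended by zero. Then $v$ vanishes on $\Omega\setminus Z$, while $w=-a$ on $Z$ and $\|w\|^{2}=a_{Z}^{*}G_{Z}^{-1}a_{Z}$.

After shifting back by $n_{0}$, we have $v,w\in V$ with
\begin{equation*}
\|v\|\leq1,\qquad v_{(0,m_{0})}\geq\epsilon/2,\qquad\|w\|^{2}\leq4\lambda\|b\|^{2}/\epsilon,
\end{equation*}
and $(b_{i}+w_{i})v_{i}=0$ for all $i=(n,m)$ with $|n|\leq\sqrt{N}$. Let $N\to\infty$ along a subsequence on which $m_{0}$ is constant and $v,w$ converge weakly. The limits have the required properties.
\end{proof}

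\begin{theorem}
\label{thm:Finite}
Let $u\in\L^{2}(\RN)$ be a test signal.

a) No system with $R<2\RNy$ determines every $x\in\LT$, not even up to a constant phase.

b) Suppose $u\neq0$ a.e.\ on some interval. Then for all large $d$ there is an injective system with continuous masks and $R=(2+3/d)\RNy$. Thus $R^{*}(u)=2\RNy$.

In particular, $R^{*}(u_{\alpha})=2\RNy$ for $\alpha<1/2$.
\end{theorem}

\begin{proof}
a) Let $M<2T$. As in Lemma~\ref{lem:Linear}, we may assume that $A(\theta)$ has trivial kernel a.e. Then there is a set $\Theta\subset[0,1)$ on which $A(\theta)$ is uniformly bounded below and for which $\rho=\int_{\Theta}d(\theta)\,\d\theta$ satisfies $M/2<\rho<T$.

Let $V$ consist of the sequences $((A\bx)_{m}[n])_{n,m}$ of all signals which vanish outside $\Theta+\ZN$. This space is closed and shift invariant. The projection onto $V$ acts at each $\theta\in\Theta$ as the projection onto the range of $A(\theta)$, which has trace $d(\theta)$, and as zero elsewhere. So $\rho$ is the number appearing in Lemma~\ref{lem:Split}.

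Since $\rho<T$, there is a signal $x_{0}\neq0$ which vanishes on $\Theta+\ZN$. The sequence $b=((A\bx_{0})_{m}[n]+b_{n}^{(m)})_{n,m}$ lies in $\ell^{2}$, because $u\in\L^{2}$ has compact support. Take $w,v$ from Lemma~\ref{lem:Split}, and let $x_{w},x_{v}$ be the corresponding signals. By \eqref{equ:Folded}, the two signals $x_{0}+x_{w}\pm x_{v}$ have the same samples. They are different, and both equal $x_{0}$ outside $\Theta+\ZN$. Hence they are not proportional.

b) Take $\beta=2\pi d/T$ and normalize, so that $\TT=[0,d]$. For large $d$ there is an integer $k_{0}$ such that $u\neq0$ a.e.\ on $[k_{0},k_{0}+1]$. Let $W$ satisfy Condition~B in dimension $d+1$.

Choose a continuous path $B(\theta)$, $0\leq\theta\leq1$, of unitary $d\times d$ matrices from $B(0)=I$ to the cyclic shift $B(1)$ which sends each coordinate vector to the next. We define $2d+3$ masks by requiring that their values at $\theta,\theta+1,\dots,\theta+d-1$ and $\theta+k_{0}$ form the columns of
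\begin{equation}
\label{equ:Masks}
\begin{pmatrix}I\\ W(\theta)\end{pmatrix}
\begin{pmatrix}B(\theta)&0\\0&\theta(1-\theta)\end{pmatrix},\qquad0\leq\theta\leq1.
\end{equation}
The choice of $B$ and the periodicity of $W$ make the masks continuous on $\TT$. We extend them continuously to $\RN$ so that they vanish on the rest of the support of $u$.

The samples are now the squared moduli of the entries of $\bz[n]$ and $(W\bz)[n]$, where
\begin{equation*}
\bz(\theta)=\begin{pmatrix}B(\theta)\bx(\theta)\\ \theta(1-\theta)\,u(\theta+k_{0})\end{pmatrix},\qquad0\leq\theta<1.
\end{equation*}
Lemma~\ref{lem:Correlation} determines $\bz\bz^{*}$. The last entry of $\bz$ is known and nonzero a.e., so the last column of $\bz\bz^{*}$ determines $x$.
\end{proof}

The test signal of \cite{YPB} is a cosine in the Fourier domain, that is, a pair of impulses. Its critical rate can also be found. The result shows that infinite energy alone does not lead to the Nyquist rate.

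\begin{theorem}
\label{thm:Impulse}
If $u\neq0$ is a finite sum of impulses, then $R^{*}(u)=2\RNy$.
\end{theorem}

\begin{proof}
Let $t_{1},\dots,t_{L}$ be the positions of the impulses. Then $b^{(m)}_{n}=\sum_{l}\gamma_{lm}\E^{2\pi\I nt_{l}}$, and the coefficients $\gamma_{lm}$ are set by the values of the masks at the $t_{l}$.

For the upper bound we use classical phase shifting with two exposures. Let $T<1$ and $t_{1}=0$. Take two masks equal to $1$ on $\TT$, with $b^{(1)}_{n}=1$ and $b^{(2)}_{n}=\I$. The samples determine $\widehat{x}(2\pi n)$ up to reflection in the line through $-1$ and $-\I$. This line misses the origin, and $\widehat{x}(2\pi n)\to0$. So two signals with equal samples differ in only finitely many Fourier coefficients. Their periodized difference is a trigonometric polynomial which vanishes on an interval of length $1-T$, and hence it is zero. The rate is $(2/T)\RNy$, and $T$ may be arbitrarily close to $1$.

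For the lower bound let $M<2T$ and $f_{m}=(A\bx)_{m}$. The signals $x$ and $-x$ have the same samples if $\re\big(\overline{b^{(m)}_{n}}f_{m}[n]\big)=0$ for all $n,m$. This is equivalent to
\begin{equation}
\label{equ:Twin}
\textstyle\sum_{l}\big(\overline{\gamma_{lm}}\,f_{m}(t_{l}+\eta)+\gamma_{lm}\,\overline{f_{m}(t_{l}-\eta)}\big)=0
\end{equation}
for all $m$ and a.e.\ $\eta\in\RN/\ZN$. The equations at $\eta$ and $-\eta$ are complex conjugates of each other.

Let $F_{r}\subset\RN/\ZN$ be the set of sums of at most $r$ terms $\pm t_{l}$. Since $|F_{r}|$ grows at most polynomially, some $r$ satisfies $M|F_{r+1}|<2T|F_{r}|$. The function $\sum_{g\in F_{r}}(d(g+\theta)+d(g-\theta))$ has mean $2T|F_{r}|$, so it exceeds $M|F_{r+1}|$ on a set $E$ of positive measure. We intersect $E$ with a small neighborhood of a density point $\theta_{0}$ such that $2\theta_{0}\notin F_{2r+4}$. Then the sets $g\pm E$, $g\in F_{r+2}$, are pairwise disjoint.

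Let $\bx$ vanish outside $F_{r}\pm E$. It then suffices to impose \eqref{equ:Twin} for $\eta\in F_{r+1}+E$. For each $\theta\in E$ this gives $M|F_{r+1}|$ homogeneous linear equations for the entries of $\bx(g+\theta)$ and $\overline{\bx(g-\theta)}$, $g\in F_{r}$. Different $\theta$ involve different unknowns, and there are more unknowns than equations. By the remark before Lemma~\ref{lem:Linear}, there is a solution $x\neq0$ in $\LT$.
\end{proof}

Lemma~\ref{lem:Correlation} does not involve a test signal. It therefore has consequences for phase retrieval from masks alone.

\begin{corollary}
\label{cor:NoTest}
Let $u=0$.

a) For every $d\in\NN$ there is a system with continuous masks and $R=(2+1/d)\RNy$ which determines every $x\in\LT$ up to a unimodular factor of period $T/d$. In particular, it determines $|x|$.

b) One can add four continuous masks, depending on a parameter $s\in[0,2\pi)$, so that $R=(2+5/d)\RNy$ and the following holds. Each $x\in\LT$ is determined among all signals, up to a constant phase, for all but countably many $s$.

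c) No system with $R<2\RNy$ determines $|x|$ for every $x\in\LT$.
\end{corollary}

\begin{proof}
a) Let $\TT=[0,d]$, and let $W$ satisfy Condition~B in dimension $d$. Define the masks as in \eqref{equ:Masks}, with $B(\theta)$ alone as the second factor. Lemma~\ref{lem:Correlation} determines $\bx\bx^{*}$. So any signal $x'$ with the same samples is $\chi x$, where $\chi$ is unimodular and $1$-periodic.

b) With $\theta=t-\lfloor t\rfloor$, add the masks $\E^{\I st}\,\theta(1-\theta)\,\E^{\I\mu\theta}$ for $\mu\in\{0,\pi,\I,\pi+\I\}$. They measure $|\widehat{f}|$ on $\pi\ZN$ and on $\pi\ZN+\I$, where
\begin{equation*}
f(\theta)=\theta(1-\theta)\,\E^{\I s\theta}\sum_{k=0}^{d-1}\E^{\I sk}x(\theta+k),\qquad0\leq\theta\leq1.
\end{equation*}
On each of the lines $\RN$ and $\RN+\I$, the function $|\widehat{f}|^{2}$ is the transform of an autocorrelation supported in $[-1,1]$. So the samples determine it on both lines.

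This determines $f$ up to a constant phase by a known argument \cite{MW,Wellershoff}, which we recall. Let $f\neq0$, and let $h\in\L^2([0,1])$ give the same moduli. Then $\widehat{h}/\widehat{f}$ is unimodular on both lines, so by reflection it has period $2\I$. A zero or pole would produce a vertical progression of zeros of $\widehat{h}$ or $\widehat{f}$. Both functions are bounded in the upper half-plane, so this contradicts the Blaschke condition. By Hadamard's theorem the quotient is an exponential $\E^{az+a'}$, and being unimodular on both lines it is constant.

Applied to $h=\chi f$, this shows that $\chi$ is constant a.e.\ on $\{f\neq0\}$. Thus $x'$ is a constant multiple of $x$ provided that
\begin{equation*}
E_{s}=\Big\{\theta\in(0,1):\bx(\theta)\neq0,\ \sum_{k}\E^{\I sk}x(\theta+k)=0\Big\}
\end{equation*}
is a null set. Each $\theta$ lies in at most $d-1$ of the sets $E_{s}$. Hence the measures of any finitely many of them sum to at most $d-1$, and only countably many are positive.

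c) If $M<2T$, then $d(\theta)+d(\theta+\frac12)>M$ on a subset of $[0,\frac12)$ of positive measure. So there is a signal $v\neq0$ for which $A\bv$ has period $1/2$, and hence $(A\bv)[n]=0$ for odd $n$. The signals $(1\pm\E^{2\pi\I t})\,v(t)$ have the same samples and different moduli.
\end{proof}

% ======================================================================
\section{Discussion and Outlook}
\label{sec:Discussion}

Theorems~\ref{thm:Nyquist} and \ref{thm:Finite} together give
\begin{equation*}
R^{*}(u_{\alpha})=
\begin{cases}
2\RNy, & \alpha<1/2,\\
\RNy, & 1/2\leq\alpha<1,
\end{cases}
\end{equation*}
whatever the amplitude and duration of the test signal. If masks and test signal may both be designed, the loss of phase therefore costs nothing in sampling rate. Two facts lie behind this. The quadratic term in the intensities is summable for every signal of finite energy, so it disappears in \eqref{equ:Reconstruct}. In addition, $\widehat{u}_{\alpha}$ has different limiting phases at $+\infty$ and $-\infty$, so the two half-axes supply two different quadratures. There is no conflict with the bound $3N$ of \cite{Gao}, since the samples of an $N$-dimensional subspace need not be confined to a window of length about $N$.

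Our results concern exact samples. The mask of Theorem~\ref{thm:Nyquist} is discontinuous and not bounded away from zero, and \eqref{equ:Reconstruct} uses arbitrarily high frequencies. We claim no robustness to noise for it. For the system of Theorem~\ref{thm:Finite}b the inverse is at least continuous with respect to the $\ell^{1}$-norm of the samples. Indeed, the samples add up to $2\|x\|^{2}$ plus a constant. Their convergence thus gives convergence of the norms and, by injectivity, weak convergence of the signals. We give no modulus of continuity.

One case is not settled here. Without a test signal, the lowest rate at which one fixed system recovers all signals up to a constant phase lies between $2\RNy$ and $4\RNy$. The lower bound is Corollary~\ref{cor:NoTest}c, and the upper bound follows from the four masks in part b with $d=1$. Part b does not close this gap, because its exceptional parameters depend on the signal.

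All statements have counterparts for bandlimited signals, with filters in place of masks and a pilot outside the signal band in place of the test signal.

\end{document}
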